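# AUXILIARY VARIABLES AND LINEARIZATIONS OF CONSTRAINT SETS IN FINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Canon, Cullum and Polak [1] derive necessary conditions in two steps. A problem is first transcribed into their Basic Problem: minimize $f(z)$ subject to $r(z)=0$ and $z\in\Omega\subset E^n$. A multiplier rule is then applied on a convex cone which linearizes $\Omega$. The first step is not unique. One may introduce auxiliary variables and equations, as is done in [1] for Halkin's control problem, and the strength of the result depends on this choice. We ask how much can be gained in this way. On which cones does the theorem of [1] yield a multiplier rule when all such descriptions of $\Omega$ are allowed, and how many auxiliary equations are needed?

The first part of this paper characterizes these cones, which we call linearizations of the third kind. For an arbitrary set, the criterion is a linking condition. For sets which are neighborhood retracts away from the point under test, such as closed semialgebraic sets, it takes a simpler form: in the definition of [1], the simplex is to be replaced, near each interior direction of the cone, by a parallelizable manifold lying over the cone with degree one. For these sets $d+2$ auxiliary equations suffice for each direction, where $d$ is the dimension of the cone.

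The second part draws three consequences.

1. On a family of semialgebraic sets, adding an equation acts exactly as the suspension of a homotopy class. Hence every additional equation yields necessary conditions which cannot be had with fewer. For $d\ge5$, at least $\lfloor (d-1)/2\rfloor$ equations may be required.
2. For closed semialgebraic sets, the criterion reduces to a test in ordinary homology if $d\le4$ or $n-d\le2$, and in no other dimensions. In $E^8$ there is a valid multiplier rule which no transcription of the constraint set yields.
3. For closed semialgebraic sets and semialgebraic cones, it is undecidable whether a cone is a linearization of the second kind in the sense of [1], but decidable whether it is one of the third kind.

Linearizations of the second kind, which [1] attributes to Neustadt, are close to Boltyanskii's tents [2]. See Motta and Rampazzo [3] for a recent account and Sussmann [4] for nonsmooth extensions. The intersection principle for approximating cones is studied by Martin, Gardner and Watkins [5] and by Watkins [6], and Bressan [7] shows that tents and Clarke cones cannot be combined. We know of no earlier characterization of the cones reached through auxiliary variables. On the topological side, the closest work is that of Franek and Krčál [8, 9], who use maps into spheres and framed cobordism to study zeros that survive perturbations of a given size. They also obtain decidability and undecidability results for that problem. Our characterizations adapt Spanier–Whitehead duality and the Pontryagin–Thom construction. Our lower bound adapts the double point obstruction to lifting a map to an embedding, for which see Akhmetiev and Melikhov [10].

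## I. THE TRANSCRIPTION PROBLEM

### Statement of the Transcription Problem

Let $F=(f,r):E^n\to E^{m+1}$ be continuously differentiable. The point under test is the origin, with $0\in\Omega$ and $r(0)=0$. Cones are convex and contain $0$, and ri denotes relative interior. Maps are continuous. Manifolds are smooth and need not be connected. Quoted results are labeled (A)–(G) and stated in Appendix II.

We say that the *multiplier rule holds on* a cone $C$ if there is a nonzero $\psi\in E^{m+1}$, with $\psi^0\le0$, such that $\langle\psi,F'(0)u\rangle\le0$ for all $u\in C$. By separation, it fails if and only if

$$e=(-1,0,\dots,0)\in\operatorname{int}F'(0)C. \tag{1}$$

A cone $C$ is a *linearization of the second kind* of $\Omega$ if, for all linearly independent $u_1,\dots,u_j\in C$, there are $\epsilon>0$ and a map $\zeta:\operatorname{co}\{0,\epsilon u_1,\dots,\epsilon u_j\}\to\Omega$ with $\zeta(u)=u+o(|u|)$. Theorem 1′ of [1] states that if $0$ is optimal, then the multiplier rule holds on every such cone.

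**Definition.** A *transcription of $\Omega$ of order $s$* consists of a set $\Omega'\subset E^N$ containing $0$, a linearization $C'$ of the second kind of $\Omega'$, and continuously differentiable maps $P:E^N\to E^n$ and $\rho:E^N\to E^s$, vanishing at $0$, such that

$$P(\Omega'\cap\rho^{-1}(0))\subset\Omega,\qquad \rho'(0)C'=E^s. \tag{2}$$

Its *cone* is $K=P'(0)\,(C'\cap\ker\rho'(0))$.

For example, $\Omega$ may be the set of attainable states of a control system, with $\rho=0$ the difference equations and $P$ the terminal state. Only $\Omega$ is redescribed. The equations $r=0$ are retained and cannot be absorbed into the set.

If $0$ is optimal, then $0$ also minimizes $f\circ P$ on $\Omega'$ subject to $r\circ P=0$ and $\rho=0$. Theorem 1′ of [1] then gives $(\psi,\mu)\neq0$, with $\psi^0\le0$, such that

$$\langle\psi,F'(0)P'(0)\xi\rangle+\langle\mu,\rho'(0)\xi\rangle\le0\quad\text{for all }\xi\in C'. \tag{3}$$

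Without the second condition in (2), this could always be satisfied with $\psi=0$. With it, (3) is equivalent to the multiplier rule on $K$. Indeed, $\psi\ne0$ is then forced, and (3) restricts to the rule on $K$. Conversely, given $\psi$, one obtains $\mu$ by separating the cone $\{(\langle\psi,F'(0)P'(0)\xi\rangle,\rho'(0)\xi):\xi\in C'\}$ from the ray $(0,\infty)\times\{0\}$. The first coefficient of the separating functional is positive by (2).

**Definition.** Let $v$ be a unit vector in a subspace $L\subset E^n$. The *order* $\operatorname{ord}v$, relative to $\Omega$ and $L$, is the least order of a transcription whose cone lies in $L$ and contains a neighborhood of $v$ in $L$. It is $\infty$ if there is no such transcription. A cone $C$ is a *linearization of the third kind* of $\Omega$ if every unit vector in $\operatorname{ri}C$ has finite order relative to $L=\operatorname{span}C$.

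The cone of any transcription, and in particular any linearization of the second kind, is of the third kind.

### Necessary Condition for Optimality

Fix $L$ and $v$. Put $d=\dim L$, $k=d-1$ and $c=n-d$, and let $\pi$ be the orthogonal projection onto $L$. We write

$$z=u+y,\qquad u=tv+x,\qquad x\in L\cap v^\perp,\quad y\in L^\perp .$$

A *sector* is a set $V=\{tv+x:0<t<\tau,\ |x|<\epsilon t\}$. Estimates $o(t)$ are uniform in the other variables. After $\tau$ is decreased, any such quantity is bounded by a positive continuous function $\eta(t)=o(t)$.

All transcriptions can be brought to one normal form.

**Lemma 1.** We have $\operatorname{ord}v\le s$ if and only if, for some sector $V$, there are maps $\zeta$ and $\omega$ from $W=\{(u,w)\in V\times E^s:|w|<\epsilon t\}$ into $E^n$ and $E^s$ such that

$$\zeta=u+o(t),\qquad \omega=w+o(t),\qquad \zeta\in\Omega\ \text{ wherever }\ \omega=0. \tag{4}$$

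In that case the cone of the transcription may be taken inside any conical neighborhood of $v$ in $L$.

**Proof.** Given (4), put

$$\Omega'=\{(z,w)\in E^n\times E^s: z\in\Omega\ \text{ or }\ w\ne0\},\qquad P=z,\qquad\rho=w. \tag{5}$$

The map $(\zeta,\omega)$ takes $W$ into $\Omega'$. Hence every sufficiently narrow cone $C'$ in $L\times E^s$ with $(v,0)$ in its interior is a linearization of the second kind of $\Omega'$. This gives the required transcription.

Conversely, take a transcription as in the definition of the order, and put $A=P'(0)$, $B=\rho'(0)$ and $L'=\operatorname{span}C'$. We may assume that its order is $s$, since coordinates on which $\omega=w$ can always be added to (4).

We use the rules for relative interiors in [11, §6]. Since $BC'=E^s$, the kernel of $B$ meets $\operatorname{ri}C'$. It follows that $A(L'\cap\ker B)=L$ and that $v=Av'$ for some $v'\in\operatorname{ri}C'\cap\ker B$. Choose linear maps $J:L\to L'\cap\ker B$ and $R:E^s\to L'$ with $AJ=I$, $Jv=v'$ and $BR=I$.

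The vector $v'$ is a strictly positive combination of a basis of $L'$ contained in $C'$. Let $\zeta'$ be the map into $\Omega'$ associated with this basis. If $W$ is small enough, $\xi=\zeta'(Ju+Rw)$ is defined on $W$. Then $\omega=\rho(\xi)$ and $\zeta=P(\xi)-AR\omega$ satisfy (4). ∎

Part (i) of the next theorem shows that cones of the third kind describe exactly what transcription can achieve.

**Theorem 1.**

(i) A cone $C$ is a linearization of the third kind of $\Omega$ if and only if, for every $m$ and $F$, failure of the multiplier rule on $C$ implies its failure on the cone $K\subset C$ of some transcription.

(ii) If $0$ is optimal, the multiplier rule holds on every linearization of the third kind.

(iii) If $C_1,C_2$ are linearizations of the third kind of $\Omega_1,\Omega_2$, and $C_1-C_2=E^n$, then $C_1\cap C_2$ is one of $\Omega_1\cap\Omega_2$.

**Proof.** Let $C$ be of the third kind and suppose (1) holds. Then $F'(0)L=E^{m+1}$, and $F'(0)v$ is a positive multiple of $e$ for some unit $v\in\operatorname{ri}C$. Lemma 1 gives a transcription whose cone $K\subset C$ is a neighborhood of $v$ in $L$. Then (1) holds for $K$.

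Conversely, given a unit $v\in\operatorname{ri}C$, take a linear $F$ which maps $L$ isomorphically onto $E^d$ and sends $v$ to $e$. The rule fails on $C$, and any $K\subset C$ on which it fails is a neighborhood of $v$ in $L$. This proves (i), and (ii) follows from (i) and (3).

In (iii), the relative interiors of the two cones meet. Hence $\operatorname{ri}(C_1\cap C_2)=\operatorname{ri}C_1\cap\operatorname{ri}C_2$, and this set spans $L_1\cap L_2$, where $L_i=\operatorname{span}C_i$. For a unit vector $v$ in it, form the sets $\Omega_1',\Omega_2'$ of (5). The product of the two normal forms shows that a narrow cone about $(v,0,v,0)$ in $L_1\times E^{s_1}\times L_2\times E^{s_2}$ is a linearization of the second kind of $\Omega_1'\times\Omega_2'$. Take $P=z_1$ and $\rho=(w_1,w_2,z_1-z_2)$. Since $L_1+L_2=E^n$, this is a transcription of $\Omega_1\cap\Omega_2$. Its cone is a neighborhood of $v$ in $L_1\cap L_2$. ∎

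**Remark.** In (5) we have $\Omega\times\{0\}=\Omega'\cap(E^n\times\{0\})$. Thus, near each interior direction, every linearization of the third kind is the transversal intersection of two of the second kind in a larger space. The next example shows that (iii) is false for the second kind.

**Example.** Let $\Omega\subset E^4$ be given by $y^3+t^3x_1y+t^5x_2=0$, with $L=\{y=0\}$ and $v$ the direction of the $t$-axis. The maps

$$\omega=(w^3+t^3x_1w+t^5x_2)^{1/3}=w+O(t^{5/3}),\qquad\zeta=(t,x_1,x_2,w-\omega)$$

satisfy (4), so $\operatorname{ord}v\le1$.

Suppose (4) held with $s=0$. Fix a small $b>0$, and restrict $\zeta$ to the segment $x_1=-3b^2t$, $x_2=\lambda b^3t$, $-3\le\lambda\le3$. In terms of the components of $\zeta$, the continuous function $a(\lambda)=\zeta_y/(b\zeta_t^2)$ satisfies $3a-a^3=\lambda+o(1)$. For small $t$ it starts above $2$ and ends below $-2$. It therefore takes the value $1$, with $\lambda$ near $2$, and later the value $-1$, with $\lambda$ near $-2$. This is impossible, so $\operatorname{ord}v=1$.

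### Conditions for Finite Order

We first treat arbitrary sets.

**Definition.** A relatively closed set $Z\subset V\times L^\perp$ is *flat* if $|y|\le\eta(t)$ on $Z$, where $\eta$ is continuous, $0<\eta<1/2$ and $\eta(t)=o(t)$. For $s\ge c$, regard $L^\perp$ as a coordinate subspace of $E^s$, and put $U_s=(V\times E^s)\setminus Z$. The flat set $Z$ is *linked* if, for some $s\ge\max(c,2)$, there is a map $U_s\to S^{s-1}$ having degree one on the spheres $\{u\}\times S^{s-1}$.

**Theorem 2.** For any set $\Omega$, the following are equivalent:

(i) $\operatorname{ord}v<\infty$;

(ii) $\Omega$ contains a linked flat set over some sector;

(iii) $\operatorname{ord}v\le\max(n-d,\,d+2)$.

**Proof.** Assume (i), and take maps (4) with $s\ge1$. Choose $\kappa>0$ and a smaller sector $V'$ such that $(u+\kappa tp_1,\kappa tp_2)\in W$ whenever $u\in V'$ and $p=(p_1,p_2)$ lies in the unit ball of $L\times E^s$. Evaluating $\zeta$ and $\omega$ at this point, put

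$$\Phi(u,y,p)=(u+y-\zeta,\ \omega)=(y-\kappa tp_1,\ \kappa tp_2)+o(t). \tag{6}$$

The remainder does not depend on $y$. Shrink $V'$ so that it is bounded by a positive continuous $\eta(t)=o(t)$ with $\eta(t)<\kappa t/2<1/2$.

Let $Z$ be the set of $(u,y)\in V'\times L^\perp$ such that $\Phi(u,y,p)=0$ for some $|p|\le1$. It is relatively closed because the ball is compact, flat by (6), and contained in $\Omega$ by (4). Also $\Phi\ne0$ when $|p|=1$. Put

$$\delta=\min\{1,\operatorname{dist}((u,y),Z)\},\qquad p^*=p/\max\{|p|,\delta\}.$$

Then $\Phi(u,y,p^*)$ is continuous and nowhere zero on $U_{n+s}$. On a sphere $|y|^2+|p|^2=1$ with $u$ fixed, we have $p^*=\lambda p$ with $\lambda\ge1$, so the main term in (6) has norm at least $\kappa t$. On this sphere the map is therefore homotopic, without zeros, to a linear isomorphism. Normalizing, and reflecting if necessary, we obtain (ii).

Assume (ii). The space $U_{s+1}$ is the union of the complements of $Z\times[0,\infty)$ and $Z\times(-\infty,0]$ in $V\times E^{s+1}$. These open sets are contractible, and their intersection is $U_s\times E^1$. Hence $U_{s+1}$ is homotopy equivalent to the suspension of $U_s$, and the homology classes of the distinguished spheres correspond. By (B), $U_s$ has the homotopy type of a complex of dimension at most $d+s-1$. This is at most $2s-3$ when $s\ge d+2$. Suspending, or desuspending by (A), we obtain a map $\phi:U_s\to S^{s-1}$ of degree one on the spheres for $s=\max(c,d+2)$.

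The closed subset $H=\{|w|\ge2\eta(t)\}$ of $U_s$ deformation retracts onto one of these spheres. By Borsuk's homotopy extension theorem we may therefore assume that $\phi=w/|w|$ on $H$. The set $Z$ is nonempty, since $U_s$ is not contractible. Writing $d_Z$ and $d_H$ for the distances to $Z$ and $H$, put

$$\omega=\max\{|w|,2\eta(t)\}\,\frac{d_Z}{d_Z+d_H}\,\phi\ \text{ on }U_s,\qquad \omega=0\ \text{ on }Z.$$

This map is continuous, vanishes exactly on $Z$, and satisfies $|\omega-w|\le4\eta(t)$. Let $\zeta$ be the sum of $u$ and the $L^\perp$-component of $w-\omega$. Then (4) holds, which proves (iii). Finally, (iii) implies (i). ∎

For less irregular sets there is a criterion closer to the definition in [1], with a bound independent of $n$.

**Definition.** A *parallelizable sheet* in $\Omega$ is a map $\gamma:M\to\Omega$ from an oriented parallelizable $d$-manifold such that $\pi\gamma$ is a proper map of degree one onto a sector, and $\gamma-\pi\gamma=o(t)$, where $t=\langle\gamma,v\rangle$.

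It is enough that $M$ be stably parallelizable. Compact components have degree zero and can be discarded, and the remaining ones are parallelizable by (B).

**Theorem 3.** If $\Omega$ has a parallelizable sheet, then $\operatorname{ord}v\le d+2$. Conversely, if $\Omega\setminus\{0\}$ is a retract of an open subset of $E^n$ and $\operatorname{ord}v<\infty$, then $\Omega$ has a parallelizable sheet.

**Proof.** Let $\gamma$ be a sheet over $V$. By (B), approximate $(\pi\gamma,0)$ by a proper smooth embedding of $M$ in $V\times E^{d+1}$, whose first component $p$ satisfies

$$|p-\pi\gamma|<\min\{t^2,\tfrac12\operatorname{dist}(\pi\gamma,L\setminus V)\}.$$

Then $p$ is properly homotopic to $\pi\gamma$, and $\gamma-p=o(\langle p,v\rangle)$. Since $p$ is proper, we may regard $M$ as a submanifold and closed subset of $V\times S^{d+1}$. Its normal bundle is stably trivial and has rank $d+1$, so it is trivial. Choose a trivialization compatible with the orientations.

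Collapsing the complement of a tubular neighborhood gives a map $\phi:V\times S^{d+1}\to S^{d+1}$ and a point $b$ with $\phi^{-1}(b)=M$. Counting preimages over a regular value $u$ of $p$ shows that $\phi(u,\cdot)$ has degree one. Since $V$ is contractible, there is a homotopy $\phi_\lambda$ with $\phi_\lambda=\phi$ for $\lambda\le1$ and $\phi_\lambda(u,\theta)=\theta$ for $\lambda\ge2$. On $V\times E^{d+2}$ define

$$g(u,\lambda\theta)=\lambda\phi_\lambda(u,\theta)-b\quad(\lambda\ge0,\ |\theta|=1),\qquad \omega(u,w)=t^2g(u,w/t^2).$$

Then $|\omega-w|\le5t^2$. The zero set of $\omega$ is $\{(u,t^2\theta):(u,\theta)\in M\}$, a copy of $M$. After $\tau$ is decreased, $|\gamma-u|\le\eta(t)=o(t)$ on this set. Extend $\gamma-u$ by Tietze's theorem, retract the extension radially into the ball of radius $\eta(t)$, and add $u$. The resulting map $\zeta$ satisfies (4).

For the converse, let $R:O\to\Omega\setminus\{0\}$ be a retraction of an open set. Shrink $O$ so that $|R(z)-z|<|z|^2$. Take maps (4) with $s\ge1$ and $\zeta\neq0$, and let $N=\zeta^{-1}(O)$. Choose a smooth $\omega_1$, having $0$ as a regular value, with

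$$|\omega_1-\omega|<\min\{t^2,\ |\omega|+\operatorname{dist}(\cdot,W\setminus N)\}.$$

The right side is positive because $N$ is a neighborhood of $\omega^{-1}(0)$. The $d$-manifold $M_1=\omega_1^{-1}(0)$ lies in $N$ and has trivial normal bundle. On it, $\gamma=R\circ\zeta=u+o(t)$.

Given a small $\kappa>0$, decrease $\tau$ so that $|\omega_1-w|\le\kappa t$ on $W$ and $|\gamma-u|\le\kappa t$ on $M_1$. The projection $u:M_1\to V$ is then proper. Its degree is that of $\omega_1(u,\cdot)$ at $0$, namely one.

Let $V'$ be the sector with parameters $\epsilon/2$ and $\tau/2$. If $\kappa$ is small enough, then under the linear homotopy from $u$ to $\pi\gamma$ each compact subset of $V'$ has compact preimage in $M_1\times[0,1]$. Hence $\pi\gamma$ maps $M=(\pi\gamma)^{-1}(V')$ properly onto $V'$ with degree one. Since $M$ is stably parallelizable, the proof is complete. ∎

## II. APPLICATIONS

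### 1. The Number of Auxiliary Equations

In this section points are written $(t,x,y)\in E^1\times E^k\times E^c$, with $L=\{y=0\}$ and $v=(1,0,0)$.

Let $k\ge2$, let $Y\subset E^c$ be compact and semialgebraic, and let $\alpha:S^{k-1}\to Y$ be a semialgebraic map. Define the closed semialgebraic sets

$$G=\{(x,\alpha(x/|x|)):x\neq0\}\cup(\{0\}\times Y),\qquad \Omega_\alpha=\{(t,x,t^2y):t\ge0,\ (x,y)\in G\}.$$

We represent the $s$-fold suspension $\Sigma^sY$ as the product of $Y$ with the unit ball of $E^s$, in which $Y\times\{w\}$ is collapsed to a point whenever $|w|=1$. The suspension $\Sigma^s\alpha:S^{k+s-1}\to\Sigma^sY$ sends $(x,w)$ to $[\alpha(x/|x|),w]$.

**Theorem 4.** For the set $\Omega_\alpha$, we have $\operatorname{ord}v\le s$ if and only if $\Sigma^s\alpha$ is null-homotopic.

**Proof.** Suppose that $\Sigma^s\alpha$ extends to a map $\beta$ on the unit ball $D\subset E^{k+s}$. Put $j[y,w]=((1-|w|)y,w)$. For $p=(x,w)$ define

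$$\Gamma(p)=\begin{cases}(0,\ j\beta(p)),&|p|\le1,\\[2pt] \big((1-1/|p|)x,\ (1-|w|/|p|)\,\alpha(x/|x|),\ w\big),&|p|\ge1,\end{cases}$$

where the middle entry of the second line is $0$ if $x=0$. The map $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)$ is continuous, the difference $\Gamma(p)-(x,0,w)$ is bounded, and $(\Gamma_1,\Gamma_2)\in G$ wherever $\Gamma_3=0$. Hence

$$\zeta=\big(t,\ t^2\Gamma_1(p/t^2),\ t^2\Gamma_2(p/t^2)\big),\qquad\omega=t^2\Gamma_3(p/t^2) \tag{7}$$

satisfy (4), with errors $O(t^2)$.

Conversely, suppose (4) holds with $\zeta=(\zeta_0,\zeta_1,\zeta_2)$. Fix a small $t$ and restrict to $(x,w)=\epsilon tp/2$, $p\in D$. Put $\chi=\zeta_2/\zeta_0^2$. Divide $\zeta_1$ and $\omega$ by $\epsilon t/2$, and call the results $\xi$ and $\omega$. Then $|(\xi,\omega)-p|<1/10$, and $(\xi,\chi)\in G$ wherever $\omega=0$.

Let $R:O\to Y$ be a retraction of an open neighborhood. By compactness there is $\sigma\in(0,1/10)$ with two properties. First, $\chi\in O$ wherever $|\omega|\le\sigma$. Second, at such points of $\partial D$ the segment from $\chi$ to $\alpha(\xi/|\xi|)$ lies in $O$.

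Put $\omega^*=\omega/\max\{\sigma,|\omega|\}$. Then $\beta=[R\chi,\omega^*]$ is a map $D\to\Sigma^sY$, its first entry being immaterial where $|\omega|\ge\sigma$. Retracting the segments shows that $\beta|_{\partial D}$ is homotopic to $\Sigma^s\alpha\circ h$, where

$$h=\big((1-|\omega^*|^2)^{1/2}\,\xi/|\xi|,\ \omega^*\big).$$

Since $\langle h,(\xi,\omega)\rangle>0$ on $\partial D$, the map $h$ is homotopic to the identity. Thus $\Sigma^s\alpha$ is null-homotopic. ∎

**Corollary.** Each of the values $0,1,2,\dots,\infty$ occurs as $\operatorname{ord}v$ for some $\Omega_\alpha$. For $F=(-t,x)$, the multiplier rule holds on the cone of every transcription of $\Omega_\alpha$ of order less than $\operatorname{ord}v$. If $\operatorname{ord}v$ is finite, the rule fails for some transcription of that order.

**Proof.** By simplicial approximation, every homotopy class of maps between spheres has a semialgebraic representative. A constant map gives order $0$. The Hopf map $S^3\to S^2$, all of whose suspensions are essential, gives order $\infty$. For $1\le s<\infty$, (F) provides a map whose $(s-1)$-fold suspension is essential and whose $s$-fold suspension is null-homotopic.

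Let $K$ be the cone of any transcription, and let $v'\in\operatorname{ri}K$ be a unit vector. Apply Lemma 1 to $v'$ and $\operatorname{span}K$. By Brouwer's theorem $\omega(tv',\cdot)$ has a zero for small $t$, so $\Omega_\alpha$ contains points $tv'+o(t)$. Hence $K\subset L$. By (1), the rule for $F$ fails on $K$ exactly when $K$ is a neighborhood of $v$ in $L$. ∎

We next show that the bound in Theorem 3 is correct up to a constant factor.

**Theorem 5.** For every $d\ge5$ there is a closed semialgebraic set for which $\dim L=d$ and $\lfloor(d-1)/2\rfloor\le\operatorname{ord}v\le d+2$.

**Proof.** Let $j=\lfloor k/2\rfloor-1$, so that $j\ge1$ and $k-1\ge2j+1$. Embed the real projective space $B=RP^j$ in $S^{k-1}$, with closed tubular neighborhood $T$. The covering $S^j\to B$ extends to a double covering $\tilde T\to T$. Here $\tilde T$ is a stably trivial disc bundle over $S^j$ of rank greater than $j$. It is therefore a product, and we embed it in $S^{k-1}$.

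As a map into $S^{k-1}$, the covering omits a point, so it extends to a map $g:S^{k-1}\to S^{k-1}$. After a change in a disc outside $\tilde T$, this map has degree one. Extend $g$ to $E^k$ by positive homogeneity. Let $N$ and $\tilde N$ be the sets of positive multiples of interior points of $T$ and $\tilde T$. Then $g:\tilde N\to N$ is a smooth double covering, and $\tilde N$ is open and closed in $g^{-1}(N)$.

Fix $\kappa\in(0,1/10)$ such that $N$ contains the $6\kappa$-neighborhood of $B$. Let $g_1$ be a semialgebraic, positively homogeneous, norm preserving map within $\kappa/3$ of $g$ on the unit sphere. Put

$$\Omega=\{(t,g_1(y),ty):t\ge0,\ y\in E^k\}.$$

This set is closed. Its parametrization, restricted to $0<t<1$ and $|y|<t$, is a parallelizable sheet. Thus $\operatorname{ord}v\le d+2$.

Suppose that (4) holds with $s=j$. Fix a small $t$, put $\chi=\zeta_2/\zeta_0$, and divide $x,w,\chi,\omega$ by $\epsilon t/3$. On $\{|x|\le2,\ |w|\le1\}$ we obtain

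$$|\omega-w|<\kappa,\qquad |g(\chi)-x|<2\kappa\ \text{ wherever }\omega=0. \tag{8}$$

By compactness, (8) survives a small change of $\omega$. We may therefore assume that $\omega$ is smooth, and that $0$ is a regular value both of $\omega$ and of its restriction to $\{x\in B\}$.

The manifold $M=\{\omega=0,\ |x|<2\}$ projects properly onto $\{|x|<2\}$ with degree one. By (8), $g\circ\chi$ has degree one over the open ball of radius $3/2$. Since $g$ preserves norms and has degree one, the same is true of $\chi:M\to E^k$.

Let $N'$ be the open $3\kappa$-neighborhood of $B$, and let $\tilde N'$ be its preimage in $\tilde N$. The set $M'=\{q\in M:x(q)\in N',\ \chi(q)\in\tilde N\}$ is open and closed in the part of $M$ over $N'$. For $q\in M'$, lift the segment from $g(\chi(q))$ to $x(q)$ to a path in $\tilde N$ starting at $\chi(q)$. This deforms $\chi$ into a smooth proper lift $\tilde x:M'\to\tilde N'$ of $x$.

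Let $b\in S^j\subset\tilde N'$. All of $\chi^{-1}(b)\cap M$ lies in $M'$. Throughout the deformation, the preimages of $b$ stay in the compact subset of $M'$ on which $|x-g(b)|\le2\kappa$. Hence $\tilde x$ has odd degree at $b$. By transversality, $Q=\tilde x^{-1}(S^j)$ is a closed $j$-manifold, and $\tilde x:Q\to S^j$ has odd degree.

By Appendix I there are $q,q'\in Q$ with $\tilde x(q)=-\tilde x(q')$ and $w(q)=w(q')$. The first equation gives $q\ne q'$ and $x(q)=x(q')$. This is impossible, since $(x,w)$ are the coordinates of a point of $Q$. Therefore $\operatorname{ord}v\ge j+1=\lfloor(d-1)/2\rfloor$. ∎

### 2. Semialgebraic Constraint Sets

Let $\Omega$ be closed and semialgebraic. Then $\Omega\setminus\{0\}$ is locally compact and locally contractible, hence a neighborhood retract, and Theorem 3 applies. For $a=(v,\epsilon,\delta,t)$ define the compact slices

$$X_a=\{tv+x+y\in\Omega:|x|\le2\epsilon t,\ |y|\le\delta t\},\qquad A_a=X_a\cap\{|x|\ge\epsilon t\}.$$

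The coordinate $x$ defines, up to sign, a *degree* on integral homology,

$$H_k(X_a,A_a)\to H_k(E^k,E^k\setminus\{0\})=\mathbb Z.$$

**Definition.** The parameter $a$ is *admissible* if some class has degree $\pm1$. It is *framed* if some class of degree $\pm1$ is represented by a compact stably parallelizable $k$-manifold, with boundary mapped into $A_a$. The direction $v$ passes the *homology test*, respectively the *framed test*, if

$$\exists\,\epsilon>0\ \ \forall\,\delta>0\ \ \exists\,\tau>0\ \ \forall\,t\in(0,\tau):\quad a\text{ is admissible, respectively framed}. \tag{9}$$

Both properties of $a$ persist when $\delta$ increases. By (E), the family $(X_a,A_a)$ is trivial over each piece of a finite partition of the parameters into connected semialgebraic sets. Along a path in one piece, the maps $x$ change by a homotopy, once a continuous basis of $L\cap v^\perp$ is chosen. Both properties are therefore constant on each piece, and they define semialgebraic sets of parameters.

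**Lemma 2.** The order of $v$ is finite if and only if $v$ passes the framed test.

**Proof.** Suppose $v$ passes the test with a given $\epsilon$. The function

$$\delta(t)=t+\inf\{\delta:(v,\epsilon,\delta,t)\text{ is framed}\}$$

is semialgebraic and tends to $0$, and $(v,\epsilon,\delta(t),t)$ is framed for small $t$. The corresponding pairs form a trivial family over some interval $(0,\tau)$. Transport a representing manifold $M_0$ through this family, obtaining a map $\gamma:M_0\times(0,\tau)\to\Omega$. The open subset on which $|x|<\epsilon t$ misses the boundary and is stably parallelizable. It projects properly onto the sector, with degree one for a suitable orientation. Since $|y|\le t\delta(t)$, it is a sheet, and Theorem 3 applies.

Conversely, take a sheet $\gamma:M\to\Omega$, and write the width of its sector as $2\epsilon$. Given $\delta$, choose $\tau$ so small that $|y|\le\delta t$ on $M$ for $t<\tau$, and that the family $(X_a,A_a)$ is trivial over $0<t<\tau$. Restrict $M$ to $t<\tau$.

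Approximate the proper map $(t,x/t)$ from $M$ to $(0,\tau)\times\{|\xi|<2\epsilon\}$ by a smooth, properly homotopic map $(\tilde t,\xi)$ with $|\xi-x/t|<\epsilon/4$. For generic $t_0\in(0,\tau)$ and $\epsilon_1\in(5\epsilon/4,2\epsilon)$, the set $M_0=\{\tilde t=t_0,\ |\xi|\le\epsilon_1\}$ is a compact stably parallelizable $k$-manifold. On it $x$ has degree $\pm1$, and $|x|\ge\epsilon t$ on its boundary. The trivialization deforms $\gamma|_{M_0}$, as a map of pairs, into the slice at any $t\in(0,\tau)$. Hence all these parameters are framed. ∎

The usual degree argument shows that the weaker test is enough for a multiplier rule.

**Lemma 3.** If $0$ is optimal and every unit vector in $\operatorname{ri}C$ passes the homology test, with $L=\operatorname{span}C$, then the multiplier rule holds on $C$.

**Proof.** Otherwise (1) gives a unit $v\in\operatorname{ri}C$ with $f'(0)v<0$, $r'(0)v=0$ and $r'(0)(L\cap v^\perp)=E^m$. Append linear equations vanishing at $v$, so that $r'(0)$ maps $L\cap v^\perp$ isomorphically onto $E^k$. On $X_a$,

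$$r(z)=r'(0)x+O(\delta t)+o(t).$$

For small $\delta$ and $t$, the maps $r$ and $r'(0)x$ are homotopic as maps $(X_a,A_a)\to(E^k,E^k\setminus\{0\})$. Since $a$ is admissible, $r$ has a zero in $X_a$. At this zero $|x|=O(\delta t)+o(t)$, so $f(z)<f(0)$ when $\delta$ and $t$ are small. This contradicts optimality. ∎

**Theorem 6.**

(i) Let $\Omega$ be closed and semialgebraic. If $d\le4$ or $n-d\le2$, and in particular if $n\le7$, then $\operatorname{ord}v<\infty$ if and only if $v$ passes the homology test.

(ii) For all $d\ge5$ and $n\ge d+3$, this equivalence fails for some closed semialgebraic set.

(iii) There are a closed semialgebraic set in $E^8$ and a five-dimensional cone $C$ such that the multiplier rule on $C$ is necessary for optimality for all $f$ and $r$, but is not implied by the multiplier rules of all transcriptions taken together.

**Proof.** Let $Q=X_a/A_a$. By Lemma 2 and (C), part (i) follows if every class in $H_k(Q)$ is represented by a closed stably parallelizable manifold. This is clear for $k=0$, and follows from (D) for $1\le k\le3$.

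Let $k\ge4$ and $c\le2$. The set $X_a\setminus A_a$ is closed in $\{|x|<\epsilon t\}\times L^\perp$, which is homeomorphic to $E^{k+c}$. Adding a point at infinity embeds the finite complex $Q$ in $S^{k+c}$, where it is a retract of an open set $O$. If $c=0$, then either $H_k(Q)=0$ or $Q=S^k$.

If $c=1$ or $2$, then (D) represents the given class in $O$ by a closed oriented submanifold. Its normal bundle is oriented. For $c=2$, its Euler class is the restriction of a class in $H^2(S^{k+2})=0$. In both cases the bundle is trivial, so the submanifold is stably parallelizable. Retracting it into $Q$ proves (i).

Now let $\alpha:S^3\to S^2\subset E^3$ be the Hopf map. Take $\Omega_\alpha\subset E^8$ and $C=\{t\ge0,\ y=0\}$. The set $G$ is the blow-up of $\mathbb C^2$ at the origin, an oriented manifold which projects properly onto $E^4$ with degree one. Thus $v=(1,0,0)$ passes the homology test, whereas its order is infinite by Theorem 4.

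Every other direction in $\operatorname{ri}C$ has order $0$, by means of $\zeta=(t,x,t^2\alpha(x/|x|))$. By Lemmas 2 and 3, the multiplier rule on $C$ is therefore necessary for optimality. For $F=(-t,x)$ it fails on $C$, but it holds for every transcription by the corollary to Theorem 4. This proves (iii).

For (ii), take $\Omega_\alpha\times E^{d-5}\times\{0\}\subset E^n$, with $L$ enlarged by the factor $E^{d-5}$. The manifold $G\times E^{d-5}$ shows that $v$ still passes the homology test. Maps (4) for this set would give maps (4) for $\Omega_\alpha$, by restricting $u$ and projecting $\zeta$. ∎

### 3. Decision Problems

**Theorem 7.** Let a closed set $\Omega\ni0$ and a convex cone $C$ be given by first order formulas over the real field with rational coefficients.

(i) No algorithm decides whether $C$ is a linearization of the second kind of $\Omega$, even for one fixed three-dimensional cone in $E^8$.

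(ii) There is an algorithm, valid in all dimensions, which decides whether $C$ is a linearization of the third kind of $\Omega$.

**Proof.** By the Novikov–Boone theorem [19], some finitely presented group has an unsolvable word problem. Realize it as the fundamental group of a finite two-dimensional simplicial complex $Y\subset E^5$ with rational vertices. From a word one computes a semialgebraic loop $\alpha:S^1\to Y$, and hence a formula for $\Omega_\alpha\subset E^8$. Let $C=\{|x|\le t,\ y=0\}$.

If $\alpha$ is null-homotopic, then (7) with $s=0$ defines a map $\zeta(u)=u+O(|u|^2)$ of all of $C$ into $\Omega_\alpha$. Conversely, if $C$ is of the second kind, then $\operatorname{ord}v=0$, and $\alpha$ is null-homotopic by Theorem 4. This proves (i).

For (ii), it suffices to compute a formula for the set of framed parameters. By Lemma 2, the question is then the first order sentence asserting (9) for all unit $v\in\operatorname{ri}C$, and Tarski's algorithm decides it.

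A partition of the parameters and trivializations as in (E) exist over the real algebraic numbers. They can be found by enumerating formulas, since the correctness of a candidate is a first order statement. Split the pieces into connected components and choose an algebraic point $a$ in each. It remains to decide whether these finitely many parameters are framed.

Triangulate $(X_a,A_a)$. In an orthonormal basis of $L\cap v^\perp$, the map $x/\max\{\epsilon t,\|x\|_1\}$ sends this pair to the unit ball of the $\ell^1$ norm and its boundary. Subdivide until it has a simplicial approximation, which can be recognized by Tarski's algorithm. This computes the degree on $H_k(X_a,A_a)$.

The $(k+2)$-fold reduced suspension of $X_a/A_a$ is a finite simplicial set with one vertex and no nondegenerate edges. By (A), its homotopy group in dimension $2k+2$ is the stable group $\pi^s_k(X_a/A_a)$. The algorithm (G) supplies generators as simplicial maps. From these we compute their homology classes and, through the suspension isomorphism, their degrees. By (C), $a$ is framed exactly when these degrees generate $\mathbb Z$. ∎

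## CONCLUSION

Auxiliary variables strictly enlarge the class of cones to which the theorem of [1] applies. The enlarged class is closed under transversal intersection and has an intrinsic description. For closed semialgebraic sets it can be recognized by an algorithm, although the original class cannot. It still does not contain every cone on which the multiplier rule is valid.

Two quantitative questions remain open. For closed semialgebraic sets and $d\ge5$, we have placed the largest finite order between $\lfloor(d-1)/2\rfloor$ and $d+2$, but have not found its exact value. For arbitrary sets, we do not know whether finite orders have a bound depending on $d$ alone.

## APPENDIX I. THE BORSUK–ULAM THEOREM

Theorem 5 uses the following variant, whose proof is the standard characteristic class argument.

**Theorem.** Let $Q$ be a closed $j$-manifold, $j\ge1$. If $h:Q\to S^j$ has odd degree and $w:Q\to E^j$ is any map, then there are $q,q'\in Q$ with $h(q)=-h(q')$ and $w(q)=w(q')$.

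**Proof.** If there are no such points, then by compactness there are none after a small change of $h$. By multijet transversality we may assume that $h$ is smooth and that $(q,q')\mapsto(h(q),-h(q'))$ is transverse to the diagonal. The preimage $\Delta$ of the diagonal is a closed $j$-manifold on which the exchange of $q$ and $q'$ acts freely.

The map $(q,q')\mapsto h(q)$ from $\Delta$ to $S^j$ is equivariant. It has odd degree, since its fiber over $b$ is $h^{-1}(b)\times h^{-1}(-b)$. The induced map $\Delta/\mathbb Z_2\to RP^j$ therefore has odd degree, and the characteristic class of the double covering has nonzero $j$-th power. But $w(q)-w(q')$, normalized, is an equivariant map $\Delta\to S^{j-1}$, which forces that power to vanish. ∎

## APPENDIX II. RESULTS USED WITHOUT PROOF

**(A) Freudenthal's theorem** [12, §8.5]. If $Y$ is an $l$-connected complex, $l\ge1$, and $X$ is a complex, then suspension $[X,Y]\to[\Sigma X,\Sigma Y]$ is onto for $\dim X\le2l+1$ and bijective for $\dim X\le2l$.

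**(B) Embeddings and bundles.** A proper map from a $d$-manifold to a $(2d+1)$-manifold can be approximated, within any positive continuous tolerance, by a proper smooth embedding [13, Ch. 2]. We also use two standard facts. A manifold without compact components has the homotopy type of a complex of smaller dimension. A stably trivial vector bundle is trivial if its rank exceeds the dimension of the base complex.

**(C) The Pontryagin–Thom theorem** (the construction of [14], applied to framed manifolds). For a finite pair $(X,A)$, the classes in $H_k(X,A)$ represented by compact oriented stably parallelizable manifolds form the image of $\pi_k^s(X/A)$. Here $X/\emptyset$ is $X$ with a disjoint base point.

**(D) Realization of homology classes** [14]. Integral classes of dimension at most three are represented by closed oriented manifolds, and in these dimensions such manifolds are stably parallelizable. Classes of codimension one or two in an oriented manifold are represented by closed oriented submanifolds.

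**(E) Hardt's theorem** [15]. For a semialgebraic family of pairs over a real closed field, the parameter set has a finite semialgebraic partition over each piece of which the family is semialgebraically a product. Over the real algebraic numbers, first order sentences are decidable, and connected components, sample points and triangulations of compact semialgebraic sets are computable.

**(F) Whitehead squares.** The class $[\iota_N,\iota_N]\in\pi_{2N-1}(S^N)$ suspends to zero. It is an $l$-fold suspension if $S^N$ has $l$ pointwise independent vector fields [16], and it is nonzero unless $N=1,3,7$ [17]. By the Hurwitz–Radon theorem, for each $l$ there are infinitely many spheres with $l$ such fields.

**(G) Computation of homotopy groups** [18, Theorem A]. There is an algorithm which, given $i\ge2$ and a finite simplicial set with one vertex and no nondegenerate edges, computes generators of its $i$-th homotopy group as simplicial maps from triangulated spheres.
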